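\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\leb}{\mathfrak L}
\newcommand{\Cost}{\mathfrak C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Centroidal and convex allocations from Lebesgue to Poisson}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study equivariant fair allocations of Lebesgue measure to a point process of unit intensity in $\R^d$. For the Poisson process, we prove that an allocation in which every point is the barycenter of its cell can have finite mean quadratic cost if and only if $d\ge5$. In these dimensions the optimal ones are characterized by a factor tessellation into convex polytopes, each of which has exactly the mass and the barycenter of the Poisson points inside it.

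Relaxing the barycenter constraint, and allowing extra randomness, we obtain equivariant tessellations into convex polytopes of volume one, each containing its own point (possibly on its boundary). This applies to the Poisson process for $d\ge4$, to the planar Ginibre process, and to every stationary simple process in dimension $d\ge2$ whose number fluctuations in boxes of size $r$ are $O(r^\kappa)$ in all moments, for some $\kappa<d(d-1)/(d+1)$.
\end{abstract}

\maketitle

\section{Introduction and statement of main results}

(a) A \emph{fair allocation} for a simple point process $\mu$ of unit intensity divides $\R^d$, up to a null set, into cells of volume one, with one cell for each point (\emph{center}) of $\mu$. Huesmann and Sturm \cite{HS} showed that minimizing the mean transport cost selects a unique equivariant allocation whenever this cost is finite. For the Poisson process and the quadratic cost this happens exactly when $d\ge3$, and the cells are then convex polytopes. These polytopes need not contain their centers.

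We consider two ways of tying a center to its cell. The first is to require that the center be the barycenter of the cell. The second is to require that the cell be convex and contain the center. The first constraint is linear, and we determine its critical dimension and the structure of its optimizers. The second is not linear, but the solution of the first problem gives a way to satisfy it.

\medskip
(b) A \emph{coupling} of Lebesgue measure $\leb$ and $\mu$ is a family $q=(q_x)_{x\in\mu}$ of probability measures with $\sum_xq_x=\leb$. It is an allocation if each $q_x$ is the restriction of $\leb$ to a set. We call it \emph{centroidal} if each $q_x$ has a first moment and barycenter $x$. In other words, it is a martingale coupling from $\mu$ to $\leb$.

A random object is \emph{equivariant} if it is jointly stationary with $\mu$. It is a \emph{factor} if, in addition, it is a measurable function of $\mu$. The mean cost of an equivariant coupling is
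\[
\Cost(q):=\E\sum_{x\in\mu\cap[0,1)^d}\int|z-x|^2\,dq_x(z).
\]
An equivariant centroidal coupling is \emph{optimal} if it minimizes $\Cost$ among all such couplings, on all probability spaces.

\begin{theorem}\label{thm:threshold}
Let $\mu$ be the Poisson process of unit intensity in $\R^d$.
\begin{itemize}
\item[(i)] If $d\ge5$, there is a centroidal fair factor allocation which is optimal and has finite mean cost.
\item[(ii)] If $d\le4$ and $p=\max\{1,d/2\}$, every equivariant centroidal coupling satisfies
\[
\E\sum_{x\in\mu\cap[0,1)^d}\int|z-x|^p\,dq_x(z)=\infty .
\]
In particular, $\Cost(q)=\infty$.
\end{itemize}
\end{theorem}

(c) All martingale couplings between two finite measures have the same quadratic cost. In infinite volume this fails, and the minimizers are forced to split into finite pieces.

By a \emph{tessellation} we mean a locally finite covering of $\R^d$ by compact convex polytopes (\emph{tiles}) with nonempty, disjoint interiors. It is a \emph{Laguerre tessellation} if the tiles are the maximal regions on which some convex function is affine. We call a tessellation \emph{neutral} if no center lies on the boundary of a tile and $\mu(K)=|K|$ for every tile $K$, where $|K|$ denotes volume.

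\begin{theorem}\label{thm:structure}
Let $\mu$ be the Poisson process of unit intensity and $d\ge5$. There is a neutral factor Laguerre tessellation all of whose tiles satisfy
\begin{equation}\label{eq:balanced}
\sum_{x\in\mu\cap K}x=\int_Kz\,dz ,
\end{equation}
and which has the following property. An equivariant centroidal coupling is optimal if and only if, almost surely, each $q_x$ is concentrated on the tile containing $x$.
\end{theorem}

Thus, from dimension five on, Poisson charges in a uniform background can be grouped into convex clusters that have neither a charge nor a dipole moment.

\medskip
(d) Neutral tessellations exist under a weaker hypothesis, which involves only the fluctuations of point counts.

\begin{theorem}\label{thm:convex}
Let $d\ge2$ and let $\mu$ be a stationary simple point process of unit intensity. Suppose that for some
\[
\kappa<\frac{d(d-1)}{d+1}
\]
and every $m<\infty$ there is a constant $C_m$ such that
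\begin{equation}\label{eq:disc}
\big(\E\,\big|\mu(B)-|B|\big|^m\big)^{1/m}\le C_m\,r^\kappa
\end{equation}
for all $r\ge1$ and all axis-parallel boxes $B$ with sides at most $r$. Then, on a possibly larger probability space, there exist
\begin{itemize}
\item[(i)] an equivariant neutral Laguerre tessellation;
\item[(ii)] an equivariant tessellation $(P_x)_{x\in\mu}$ with $|P_x|=1$ and $x\in P_x$ for every center $x$.
\end{itemize}
\end{theorem}

In (ii) a center may lie on the boundary of its polytope. The sets $\{x\}\cup\operatorname{int}P_x$ are in any case disjoint and convex. They cover almost all of $\R^d$, and each contains exactly one center.

\begin{corollary}\label{cor:examples}
The conclusions of Theorem~\ref{thm:convex} hold in the following cases, always with unit intensity.
\begin{itemize}
\item[(i)] The Poisson process in $d\ge4$. For $d\ge5$ both tessellations can be chosen as factors.
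\item[(ii)] Every stationary determinantal process in $d\ge2$ whose kernel $\mathsf K$ is an orthogonal projection with $|\mathsf K(x,y)|^2\le C(1+|x-y|)^{-d-1}$. This includes the Ginibre process in the plane.
\end{itemize}
\end{corollary}

(e) Equivariant allocations were developed by Holroyd and Peres \cite{HP} and by Hoffman, Holroyd and Peres \cite{HHP}. The obstruction to short transport in $d\le2$ goes back to \cite{HL}. The gravitational allocation \cite{CPPR} in $d\ge3$ has connected cells that contain their centers. Connected cells in the plane were constructed in \cite{Kr,HM}, and Mark\'o and Tim\'ar \cite{MT} attained the optimal tail for the diameter in $d\ge3$. We know of no published equivariant allocation to Poisson points that is centroidal, or whose cells are convex and contain their centers. In \cite{GJT,LK} one starts from a fair tiling and places points in the tiles, with matching moments, in order to produce hyperuniform processes. Here the points are given and the tiles have to be found.

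For finite measures, it is known that martingale couplings decompose along convex sets \cite{GKL,DT}. The work closest to our setting is that of Bourne, Gallou\"et, M\'erigot and Natale \cite{BGMN}. They identify the extreme discrete measures below a given density in convex order with the barycenters of hierarchical Laguerre tessellations. We build on this link between martingale constraints and convex partitions. The new difficulty is to keep the pieces bounded in infinite volume.

Several tools come from elsewhere. Taking limits of periodic potentials with stationary second differences is an idea from \cite{GHO}. The special role of dimension four for empirical processes indexed by convex functions is classical and reflects the entropy bound of Bronshtein \cite{Br}, which we use. We also use a union bound from the theory of greedy lattice animals \cite{CGGK}, and the convex equipartition theorem of Sober\'on \cite{So} and Karasev \cite{Ka}.

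\medskip
(f) Theorem~\ref{thm:convex} does not cover the Poisson process in $d=2$ or $d=3$, and we leave these cases open. The case $d=3$ is exactly borderline, with $\kappa=3/2$. The cells in Theorem~\ref{thm:threshold}(i) are not claimed to be convex, and those in Theorem~\ref{thm:convex}(ii) are not claimed to be centroidal.

\subsection{Outline}
Section~\ref{sec:setup} fixes notation and states a deterministic result for periodic configurations. It provides a coupling and a convex function that is affine on each cell, such that every center lies at, or close to, the barycenter of its cell. Its proof is postponed to Section~\ref{sec:finite}, together with the other finite-volume arguments.

In Section~\ref{sec:opt} we show that such a convex function in the whole space yields a neutral tessellation, provided that it grows like $|z|^2/2$. In the centroidal case it also certifies optimality. Section~\ref{sec:constr} passes from the periodic setting to the whole space and deduces the existence statements from two estimates.

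These estimates are proved in Section~\ref{sec:est}, after the lower bound. The idea is the following. Fluctuations of $\mu$ at scale $r$ contribute about $r^{2+\kappa-d}$ to the cost of a centroidal coupling. For the Poisson process this is summable over dyadic scales when $d\ge5$. If the centers may move slightly inside their cells, an additional term of size $r^{2/(d+1)}$ becomes available to absorb this contribution. Comparing the two exponents gives the condition on $\kappa$.

\section{Set-up and basic concepts}\label{sec:setup}

Constants $c,C>0$ depend only on $d$ and on the law of $\mu$, unless stated otherwise. For a closed cube $Q$, we write $\lambda Q$ for the concentric cube dilated by $\lambda$. Whenever we choose a solution of a problem with random data, the pairs of data and solutions form a Borel subset of a Polish space, and we make the choice measurable by the Jankov--von Neumann theorem.

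\subsection{Couplings and cores}
We identify a coupling with the measure $q=\sum_xq_x\otimes\delta_x$. We use the \emph{mass transport principle}: the two marginals of an equivariant measure on $\R^d\times\R^d$ have the same intensity.

Let $\nu$ be a probability measure with barycenter $b$, and let $D(\nu)$ be the closed convex hull of its support. For $\eps\in\{0,\frac14\}$, the \emph{core} $Z_\eps(\nu)$ is the compact convex set with support function
\[
e\mapsto e\cdot b+\eps\int|e\cdot(z-b)|\,d\nu(z).
\]
In particular $Z_0(\nu)=\{b\}$. Since
\[
\sup_{z\in D(\nu)}e\cdot(z-b)\ge\int\big(e\cdot(z-b)\big)_+\,d\nu=\frac12\int|e\cdot(z-b)|\,d\nu ,
\]
the core is contained in $D(\nu)$. If $\nu$ is absolutely continuous, the last integral is positive for $e\ne0$, so the core lies in the interior of $D(\nu)$.

\subsection{Convex potentials}
A convex function $\Phi:\R^d\to\R$ is \emph{adapted} to a coupling $q$ if, for every center $x$, the function $\Phi$ is affine on $D(q_x)$ and $x$ is an interior point of $D(q_x)$.

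For a cube $Q$ of side $\ell$ and a convex function $\Phi$ we have
\begin{equation}\label{eq:osc}
\diam\partial\Phi(Q)\le C\ell^{1-d}\,\Delta\Phi(2Q).
\end{equation}
Indeed, two applications of the Poincar\'e inequality give an affine function $a$ with $\int_{2Q}|\Phi-a|\le C\ell^2\Delta\Phi(2Q)$. The subgradients of the convex function $\Phi-a$ on $Q$ are bounded by $C\ell^{-d-1}\int_{2Q}|\Phi-a|$; see \cite[Section 6.3]{EG}.

A \emph{potential} is an equivariant random convex function, taken modulo affine functions, with $\E\,\Delta\Phi([0,1]^d)<\infty$. When a representative is needed, we take the one orthogonal to the affine functions in $L^2([-1,1]^d)$. By \eqref{eq:osc}, its supremum norm and Lipschitz constant on a cube $Q\supset[-1,1]^d$ are at most $C_Q\Delta\Phi(2Q)$. The \emph{mean Hessian} $A$ of a potential is the conditional intensity of the matrix-valued measure $D^2\Phi$ given the invariant $\sigma$-field.

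\begin{lemma}\label{lem:growth}
Almost surely, as $|z|\to\infty$,
\[
\Phi(z)=\tfrac12z\cdot Az+o(|z|^2),\qquad \partial\Phi(z)=Az+o(|z|).
\]
On the event that $A$ is singular, $|\partial\Phi(\R^d)|=0$ almost surely.
\end{lemma}

\begin{proof}
Subtract an affine function so that $\Phi\ge\Phi(0)=0$, and put $\Phi_R(z)=R^{-2}\Phi(Rz)$. By the ergodic theorem for random measures, $D^2\Phi_R\to A\leb$ vaguely. By \eqref{eq:osc} the $\Phi_R$ are precompact as $R\to\infty$. Every limit is nonnegative, vanishes at $0$ and has Hessian $A$, so it equals $\frac12z\cdot Az$. Since this limit is differentiable, the subgradients converge locally uniformly as well.

If $A$ is singular, choose a unit vector $v\in\ker A$ as a function of $A$. The nonnegative measure $\partial_{vv}\Phi$ has conditional intensity zero and hence vanishes. Thus $\Phi$ is affine on all lines parallel to $v$, and by convexity it has the same slope on all of them. So $\partial\Phi(\R^d)$ lies in a hyperplane.
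\end{proof}

\subsection{Periodic equilibria}
Let $\T=\R^d/L\Z^d$. Let $\mathcal S_L$ be the set of $L\Z^d$-periodic functions $\varphi$ of mean zero such that
\[
\Phi(z):=\tfrac12|z|^2+\varphi(z)
\]
is convex. The letters $\varphi$ and $\Phi$ will always be related in this way. Fix $x_1,\dots,x_N\in[0,L)^d$ with $N\ge1$, and put $\rho=N/L^d$. Probability measures $q_1,\dots,q_N$ on $\R^d$ form a \emph{periodic coupling} if they have bounded supports and their projections to $\T$ add up to $\rho\leb$. In particular $q_i\le\rho\leb$. We write $b_i$ for the barycenter of $q_i$.

\begin{theorem}\label{thm:equil}
For $\eps\in\{0,\frac14\}$ there exist a periodic coupling $(q_i)$, a function $\varphi\in\mathcal S_L$ and vectors $g_i\in\R^d$ such that, for every $i$:
\begin{itemize}
\item[(i)] $\Phi$ is affine on $D(q_i)$, with slope $x_i+g_i$;
\item[(ii)] $x_i\in Z_\eps(q_i)$ and $g_i\cdot(x_i-b_i)=\eps\int|g_i\cdot(z-b_i)|\,dq_i(z)$.
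\end{itemize}
\end{theorem}

We call this an \emph{$\eps$-equilibrium}. For $\eps=0$ the coupling is centroidal. For $\eps=\frac14$, each center is an extremal point of its core in the direction $g_i=\nabla\varphi(x_i)$. Put
\[
G:=\sum_i\varphi(x_i),\qquad v_i:=\int|z-x_i|^2\,dq_i(z),\qquad\gamma:=\frac2{d+1}.
\]

\begin{lemma}\label{lem:energy}
Let $\frac12\le\rho\le2$. Every $\eps$-equilibrium satisfies $G\ge\frac12\sum_iv_i\ge cL^d$. If $\eps=\frac14$, then also
\begin{equation}\label{eq:coercive}
\int_\T|\nabla\varphi|^\gamma\le CG .
\end{equation}
\end{lemma}

\begin{proof}
On $D(q_i)$, which contains $x_i$, we have $\varphi(x_i)-\varphi(z)=\frac12|z-x_i|^2+g_i\cdot(x_i-z)$. Integrate against $q_i$ and sum over $i$. Since $\varphi$ has mean zero,
\[
G=\sum_i\big(\tfrac12v_i+\eps w_i\big),\qquad w_i:=\int|g_i\cdot(z-b_i)|\,dq_i(z).
\]
The bound $q_i\le2\leb$ gives $v_i\ge c$, and the first assertion follows.

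By Markov's inequality, $q_i$ gives mass at least $\frac12$ to the set where $|z-x_i|^2\le4v_i$ and $|g_i\cdot(z-b_i)|\le4w_i$. For $g_i\neq0$ this set has volume at most $Cv_i^{(d-1)/2}w_i/|g_i|$. Using $q_i\le2\leb$ again, we get
\[
|g_i|\le Cv_i^{(d-1)/2}w_i\le C(v_i+w_i)^{1/\gamma}.
\]
Finally, $\nabla\varphi(z)=g_i+x_i-z$ for $q_i$-almost every $z$. Hence
\[
\rho\int_\T|\nabla\varphi|^\gamma\le\sum_i\big(|g_i|^\gamma+1+v_i\big)\le C\sum_i(v_i+w_i).\qedhere
\]
\end{proof}

\section{Tiles and optimality}\label{sec:opt}

\begin{lemma}\label{lem:tiles}
Let $\Phi$ be adapted to a coupling $q$, and suppose that $\partial\Phi(z)=z+o(|z|)$. Then the distinct sets among
\[
K_x:=\{z:\Phi(z)=\Phi(x)+\nabla\Phi(x)\cdot(z-x)\},\qquad x\in\mu,
\]
form a neutral Laguerre tessellation. If $q$ is centroidal, every tile satisfies \eqref{eq:balanced}.
\end{lemma}

\begin{proof}
The set $K_x=\{z:\nabla\Phi(x)\in\partial\Phi(z)\}$ is closed and convex, and it contains $D(q_x)$. So $|K_x|\ge1$, the center $x$ is an interior point of $K_x$, and these sets cover almost all of $\R^d$. Two of them with different slopes have disjoint interiors.

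Those which meet a given bounded set have bounded slopes. By the growth assumption they all lie in one bounded set, and hence are finite in number. Therefore the sets $K_x$ are compact, locally finite and cover $\R^d$. Near each of them $\Phi$ is a maximum of finitely many affine functions, so they are polytopes.

If a center $x$ lies in a tile $K$, then $K$ meets the interior of $K_x$, and so $K=K_x$. It follows that $\sum_{x\in\mu\cap K}q_x=\leb|_K$. Taking masses and first moments completes the proof.
\end{proof}

\begin{proposition}\label{prop:compare}
Let $q$ and $q'$ be centroidal couplings of finite mean cost, and let $\Phi$ be a potential with mean Hessian $I$, all jointly stationary with $\mu$. If $\Phi$ is adapted to $q$, then $\Cost(q')\ge\Cost(q)$. Equality holds if and only if $\Phi$ is almost surely adapted to $q'$.
\end{proposition}

\begin{proof}
Fix $\chi\in C_c^\infty(B_1)$ with $\chi\ge0$ and $\int\chi=1$, where $B_R$ denotes the ball of radius $R$ about $0$. Put $\chi_R=\chi(\cdot/R)$ and $\varphi=\Phi-\frac12|\cdot|^2$. Then
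\[
(\chi_R\varphi)(z)-(\chi_R\varphi)(x)=\chi_R(x)\big(\varphi(z)-\varphi(x)\big)+\varphi(x)\nabla\chi_R(x)\cdot(z-x)+e_R(z,x),
\]
where
\[
e_R=\big(\chi_R(z)-\chi_R(x)\big)\big(\varphi(z)-\varphi(x)\big)+\varphi(x)\big(\chi_R(z)-\chi_R(x)-\nabla\chi_R(x)\cdot(z-x)\big).
\]
By Lemma~\ref{lem:growth} there are random $\delta_R\to0$ such that $|\varphi(w)|\le\delta_R(R+|w|)^2$ and $|\nabla\varphi(w)|\le\delta_R(R+|w|)$ on $\R^d$.

The error $e_R$ vanishes unless $x$ or $z$ lies in $B_R$. Assume that one of them does, and let $s=|z-x|$. The first term of $e_R$ is at most $C\min\{s/R,1\}\,\delta_Rs(R+s)\le C\delta_Rs^2$ in absolute value. The second term obeys the same bound. For $x\in B_{2R}$ this follows from Taylor's formula. For $x\notin B_{2R}$ we have $s\ge R$, and the term equals $\varphi(x)\chi_R(z)$. By the mass transport principle and the ergodic theorem, $\int|e_R|\,dq'=o(R^d)$ almost surely.

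Put $j'_x=\int\Phi\,dq'_x-\Phi(x)$ and $v'_x=\int|z-x|^2dq'_x$. Since $q'_x$ has barycenter $x$, we have $j'_x\ge0$, and integration against $q'$ gives
\[
\int\chi_R\varphi\,d(\leb-\mu)=\sum_x\chi_R(x)\big(j'_x-\tfrac12v'_x\big)+o(R^d).
\]
The same formula holds for $q$, with $j_x=0$. Subtract the two formulas, divide by $R^d$, apply the ergodic theorem and take expectations. This yields
\[
\Cost(q')-\Cost(q)=2\,\E\sum_{x\in\mu\cap[0,1)^d}j'_x .
\]
Finally, $j'_x=0$ if and only if $\Phi$ agrees $q'_x$-almost everywhere with a supporting affine function at $x$, that is, if and only if $\Phi$ is affine on $D(q'_x)$. The barycenter $x$ is automatically an interior point of $D(q'_x)$.
\end{proof}

\section{Construction of the tessellations}\label{sec:constr}

\subsection{Limits of periodic equilibria}
From now on $L$ is a power of $2$, and $x_1,\dots,x_N$ are the points of $\mu$ in $[0,L)^d$. We treat two cases:
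\begin{itemize}
\item[(A)] $\mu$ satisfies the hypotheses of Theorem~\ref{thm:convex}, and $\eps=\frac14$;
\item[(B)] $\mu$ is the Poisson process, $d\ge5$, and $\eps=0$.
\end{itemize}
In both cases $\rho\to1$ in probability as $L\to\infty$. On the event $\Omega_L=\{\frac12\le\rho\le2\}$ we choose an $\eps$-equilibrium. For a power of two $\ell\le L$, let $\mathcal Q_\ell$ be the grid of closed cubes of side $\ell$ in $[0,L]^d$. The following estimates are proved in Section~\ref{sec:est}.

\begin{proposition}\label{prop:est}
In both cases $\E[G;\Omega_L]\le CL^d$. In case \textup{(B)} there are also $\ell$ and $\delta>0$ such that, for all large $L$,
\begin{equation}\label{eq:nondeg}
\sum_{Q\in\mathcal Q_\ell}\E\big[|\partial\Phi(3Q)|^{1/d};\Omega_L\big]\ge\delta L^d .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:limit}
In both cases there are an equivariant coupling $q$ of finite mean cost and a potential $\Phi$ adapted to it, jointly stationary with $\mu$. In case \textup{(A)} the mean Hessian is $I$. In case \textup{(B)} the coupling is centroidal, and the mean Hessian is nonsingular with positive probability.
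\end{proposition}

\begin{proof}
Condition on $\Omega_L$, extend the points and the coupling periodically, and move the origin to an independent uniform point $U\in[0,L)^d$. This gives a stationary triple $(\mu^L,q^L,\Phi^L)$, with $\Phi^L$ taken modulo affine functions. The processes $\mu^L$ converge in law to $\mu$.

The measure $\Delta\Phi^L$ has intensity $d$, so the $\Phi^L$ are tight for locally uniform convergence. The first marginal of $q^L$ is $\rho\leb$. The measure $V^L=\sum_x\delta_x\int|z-x|^2dq^L_x$ has bounded intensity, by Lemma~\ref{lem:energy} and Proposition~\ref{prop:est}. Passing to a subsequence and using Skorokhod's representation, we may assume that almost surely $\rho\to1$, $\Phi^L\to\Phi$ locally uniformly, and $\mu^L,q^L,V^L$ converge vaguely. The limit $(\mu,q,\Phi)$ is stationary. By Fatou's lemma, $\Phi$ is a potential and $\Cost(q)<\infty$.

Since $\mu$ is simple, a small neighborhood of a center $x$ eventually contains exactly one center $x^L$ of $\mu^L$, and $x^L\to x$. The second moments of $q^L_{x^L}$ stay bounded because $V^L$ converges. Hence $q^L_{x^L}$ converges to a probability measure $q_x$, together with its first moments, and $q=\sum_xq_x\otimes\delta_x$. The first marginal of $q$ is at most $\leb$. It has intensity one by the mass transport principle, so it equals $\leb$.

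The support functions of the cores converge, and therefore $x\in Z_\eps(q_x)$. In particular $q$ is centroidal in case (B). The supporting affine functions of $\Phi^L$ at $x^L$ have a convergent subsequence. Every point of the support of $q_x$ is a limit of points of the supports of $q^L_{x^L}$. So $\Phi$ agrees with a supporting affine function on $D(q_x)$, and $\Phi$ is adapted to $q$.

In case (A), inequality \eqref{eq:coercive} gives $\E|\nabla\Phi^L(z)-\nabla\Phi^L(0)-z|^\gamma\le C$ for all $z$. By stationarity, $\Phi$ is almost surely differentiable at any fixed point, so Fatou's lemma gives the same bound for $\Phi$. Letting $z\to\infty$ along the coordinate axes and using Lemma~\ref{lem:growth}, we obtain $A=I$.

In case (B), put $B=[-2\ell,2\ell]^d$ and $X_L=|\partial\Phi^L(B)|$. If $U\in Q\in\mathcal Q_\ell$, then $3Q\subset U+B$. So \eqref{eq:nondeg} bounds $\E X_L^{1/d}$ from below by a positive constant. The Monge--Amp\`ere measure $|\partial\Phi^L(\cdot)|$ has intensity one, because $\partial\Phi^L$ is onto and commutes with translations in $L\Z^d$. Hence $\E X_L=|B|$, and the variables $X_L^{1/d}$ are uniformly integrable. Limits of subgradients are subgradients, so $\limsup X_L\le|\partial\Phi(B)|$. Thus $|\partial\Phi(B)|>0$ with positive probability, and Lemma~\ref{lem:growth} applies.
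\end{proof}

\subsection{Proofs of the existence results}
We need one more finite-volume statement, which is proved in Section~\ref{sec:finite}.

\begin{lemma}\label{lem:subdivide}
Let $d\ge2$, let $K$ be a convex polytope of volume $k$, and let $x_1,\dots,x_k$ be interior points of $K$.
\begin{itemize}
\item[(i)] $K$ can be divided into convex polytopes $P_1,\dots,P_k$ of volume one with $x_i\in P_i$.
\item[(ii)] If $\leb|_K$ is a sum of probability measures with barycenters $x_1,\dots,x_k$, then $K$ can be divided into Borel sets of volume one with these barycenters.
\end{itemize}
\end{lemma}

We apply the lemma to a tile after translating its barycenter to the origin. The resulting subdivisions are equivariant and require no further randomness.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Assertion (i) follows from case (A) of Proposition~\ref{prop:limit} together with Lemmas~\ref{lem:growth} and~\ref{lem:tiles}. Assertion (ii) then follows from Lemma~\ref{lem:subdivide}(i).
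\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure} and Theorem~\ref{thm:threshold}(i)]
Take $(\mu,q,\Phi)$ from case (B) of Proposition~\ref{prop:limit}. Since the Poisson process is ergodic, $\mu$ is still Poisson in almost every ergodic component of this triple. So we may assume that the triple is ergodic, with $\Cost(q)<\infty$ and a deterministic positive definite mean Hessian $A$.

Apply the linear map $(\det A)^{-1/(2d)}A^{1/2}$ to $\R^d$. It preserves Lebesgue measure, the law of $\mu$, barycenters and the finiteness of the cost. After multiplying $\Phi$ by a constant, we may therefore assume that $A=I$.

Next we remove the extra randomness. Put $\bar q=\E[q\mid\mu]$ and $\bar\Phi=\E[\Phi\mid\mu]$. Then $\bar q$ is a centroidal factor coupling with $\Cost(\bar q)=\Cost(q)$. By Proposition~\ref{prop:compare}, $\Phi$ is affine on each of the sets $D(\bar q_x)$. These sets depend only on $\mu$, so $\bar\Phi$ is affine on them too. Thus $\bar\Phi$ is a factor potential adapted to $\bar q$. Its Hessian has intensity $I$ and is ergodic, so its mean Hessian is $I$. Lemma~\ref{lem:tiles} now gives a neutral factor Laguerre tessellation satisfying \eqref{eq:balanced}.

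Being factors, $\bar q$ and $\bar\Phi$ are defined on every probability space that carries $\mu$. By Proposition~\ref{prop:compare}, $\bar q$ is optimal, and every optimal coupling $q'$ has $q'_x$ concentrated on $K_x$ for all $x$.

Conversely, let $q'$ be an equivariant centroidal coupling with $q'_x$ concentrated on $K_x$ for all $x$. Its total cost in a tile $K$ is
\[
\int_K|z|^2\,dz-\sum_{x\in\mu\cap K}|x|^2 ,
\]
the same as for $\bar q$. By the mass transport principle, sharing this amount equally among the centers in $K$ does not change the mean cost. Hence $\Cost(q')=\Cost(\bar q)$. In particular, the factor allocation provided by Lemma~\ref{lem:subdivide}(ii) is optimal and has finite cost.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
The variable $\mu(B)$ is Poisson in case (i), and is distributed as a sum of independent Bernoulli variables in case (ii); see \cite{HKPV}. By Rosenthal's inequality, the left-hand side of \eqref{eq:disc} is at most $C_m(1+\operatorname{Var}\mu(B))^{1/2}$.

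In case (i) we can take $\kappa=d/2$, which is admissible when $d\ge4$. For $d\ge5$ the factor versions follow from Theorem~\ref{thm:structure} and Lemma~\ref{lem:subdivide}(i). In case (ii),
\[
\operatorname{Var}\mu(B)=\int_B\int_{\R^d\setminus B}|\mathsf K|^2\le C\int\frac{r^{d-1}\min\{|u|,r\}}{(1+|u|)^{d+1}}\,du\le Cr^{d-1}\log(2r).
\]
So \eqref{eq:disc} holds for every $\kappa>(d-1)/2$, and $(d-1)/2<d(d-1)/(d+1)$ for $d\ge2$.
\end{proof}

\section{Estimates for the mean cost}\label{sec:est}

\subsection{Lower estimate}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Suppose that the moment of order $p$ is finite. Fix a nonzero $f\in C_c^\infty(B_1)$ and put $f_R=f(\cdot/R)$. Since $q$ is centroidal,
\[
X_R:=\int f_R\,d(\leb-\mu)=\int\big[f_R(z)-f_R(x)-\nabla f_R(x)\cdot(z-x)\big]\,dq(z,x).
\]
The integrand vanishes unless $x$ or $z$ lies in $B_R$. As $1\le p\le2$, it is bounded by $C_f(|z-x|/R)^p$. By the mass transport principle, the pairs with $|z-x|>t$ contribute at most $\eta(t)R^{d-p}\le\eta(t)R^{d/2}$ in $L^1(\PP)$, where $\eta(t)\to0$ as $t\to\infty$.

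For fixed $t$, the remaining pairs contribute
\[
\frac1{2R^2}\int_{|z-x|\le t}(z-x)\cdot D^2f(x/R)(z-x)\,dq(z,x),
\]
up to an error $O(R^{d-3})$ in $L^1(\PP)$. Since $\int D^2f=0$, the ergodic theorem shows that this is $o(R^{d-2})$ in probability. For $d\le4$ we have $d-2\le d/2$, and so $R^{-d/2}X_R\to0$ in probability. This is impossible, because $R^{-d/2}X_R$ converges in law to a Gaussian variable of variance $\int f^2>0$.
\end{proof}

\subsection{Decomposition into scales}
Let $\xi=\sum_i\delta_{x_i}-\leb$ on $\T$. For $r\in2^{\Z}$ with $r\le L$, define
\[
\xi_r(z):=r^{-d}\,\xi\big(z+[-\tfrac r2,\tfrac r2)^d\big),\qquad S_rf(z):=2^{-d}\sum_{s\in\{\pm r/2\}^d}f(z+s).
\]
All sums over $r$ run through powers of two.

\begin{lemma}\label{lem:scales}
For $\varphi\in\mathcal S_L$ and every power of two $r_0\le1$,
\[
\sum_i\varphi(x_i)\le\frac d{24}\,r_0^2N+\sum_{r_0\le r<L}\Big|\int_\T(S_r\varphi-\varphi)\,\xi_r\Big|.
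\]
\end{lemma}

\begin{proof}
Let $\varphi_r(z)$ be the average of $\varphi$ over the cube of side $r$ centered at $z$. Jensen's inequality for $\Phi$ gives $\varphi\le\varphi_{r_0}+dr_0^2/24$. Since $\varphi_{r_0}$ has mean zero, $\sum_i\varphi_{r_0}(x_i)=\int\varphi_{r_0}\,d\xi$. Moreover $\varphi_L=0$ and $\varphi_{2r}=S_r\varphi_r$, so that
\[
\int\varphi_{r_0}\,d\xi=\sum_{r_0\le r<L}\int(\varphi_r-S_r\varphi_r)\,d\xi=\sum_{r_0\le r<L}\int_\T(\varphi-S_r\varphi)\,\xi_r.\qedhere
\]
\end{proof}

\subsection{Upper estimate in case (A)}

\begin{lemma}\label{lem:interp}
For $\varphi\in\mathcal S_L$ and $1\le p\le1+\gamma$,
\[
\|S_r\varphi-\varphi\|_{L^p(\T)}\le Cr^{2-\gamma/p}\Big(\int_\T|\nabla\varphi|^\gamma\Big)^{1/p}.
\]
\end{lemma}

\begin{proof}
Fix a coordinate $j$. Put $h=r/2$, $u=\partial_j\varphi$ and $\tilde u=u(\cdot+he_j)$. Convexity of $\Phi$ gives $\tilde u-u\ge-h$ almost everywhere. Let $F(t)=|t|^\gamma t$. The function $F(\tilde u)-F(u)$ has integral zero over $\T$, and therefore
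\[
c\int_\T|\tilde u-u|^{1+\gamma}\le\int_\T|F(\tilde u)-F(u)|=2\int_\T\big(F(u)-F(\tilde u)\big)_+\le Ch\int_\T|u|^\gamma .
\]
Also $\int_\T|\tilde u-u|^\gamma\le2\int_\T|u|^\gamma$. Since $t^p\le h^{p-\gamma}t^\gamma+h^{p-1-\gamma}t^{1+\gamma}$ for $t\ge0$, we conclude that
\[
\|\tilde u-u\|_p^p\le Ch^{p-\gamma}\int_\T|u|^\gamma.
\]
The second difference $\varphi(\cdot+he_j)+\varphi(\cdot-he_j)-2\varphi$ is an integral of translates of $\tilde u-u$ over an interval of length $h$. Its $L^p$ norm is thus at most $h\|\tilde u-u\|_p$. Finally, $S_r$ is a product of $d$ one-dimensional averaging operators, each of which is a contraction in $L^p$. Telescoping over the coordinates gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est} in case \textup{(A)}]
Note that $d(d-1)/(d+1)=d-2+\gamma$. So we can choose $p\in(1,1+\gamma]$ with $\kappa<d-2+\gamma/p$. Let $m$ be the conjugate exponent. A cube of side $r$ in $\T$ is a union of at most $2^d$ boxes in $[0,L)^d$, and hence \eqref{eq:disc} gives $\E|\xi_r(z)|^m\le Cr^{(\kappa-d)m}$ for $r\ge1$.

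Put $a=L^{-d}\,\E[G;\Omega_L]$. This is finite, because $|\varphi|\le CL^2$ on $\mathcal S_L$. We combine Lemma~\ref{lem:scales} for $r_0=1$ with H\"older's inequality, Lemma~\ref{lem:interp} and \eqref{eq:coercive}. The result is
\[
a\le C+Ca^{1/p}\sum_{r\ge1}r^{2-\gamma/p+\kappa-d}\le C+Ca^{1/p}.
\]
Since $p>1$, it follows that $a\le C$.
\end{proof}

\subsection{Upper estimate in case (B)}
For the rest of this section $\mu$ is Poisson. Inequality \eqref{eq:coercive} is no longer available, and we must exclude that the curvature of $\Phi$ concentrates where the fluctuations of $\mu$ are unusually large. The reason is that this curvature is carried by large connected surfaces.

For a cube $Q$, the set $\partial\Phi(Q)$ is compact and connected. Let $H(Q)$ be the sum of the lengths of its projections to the $d$ coordinate axes. Then $\diam\partial\Phi(Q)\le H(Q)\le d\diam\partial\Phi(Q)$. Since $\Delta\Phi$ has mass $dL^d$ per period, \eqref{eq:osc} gives
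\begin{equation}\label{eq:sumH}
\sum_{Q\in\mathcal Q_\ell}H(Q)\le C\ell^{1-d}L^d\qquad\text{for all }\varphi\in\mathcal S_L .
\end{equation}

\begin{lemma}\label{lem:animals}
Let $a>0$. For $Q\in\mathcal Q_\ell$, let $s_Q\ge0$ be a function of the periodically extended Poisson points in $3Q$, with $\E\exp(s_Q/a)\le2$. Then
\[
\E\sup_{\varphi\in\mathcal S_L}\sum_{Q\in\mathcal Q_\ell}s_QH(3Q)\le Ca\,\ell^{1-d}L^d .
\]
\end{lemma}

\begin{proof}
Extend the grid and the weights periodically. The quantity $H(3Q)$ is at most the sum of $H$ over the $3^d$ grid cubes in $3Q$. So it suffices to bound $\sum_Qs'_QH(Q)$, where $s'_Q$ is the sum of the weights of the grid cubes in $3Q$. Note that $s'_Q$ depends only on the points in $5Q$, and that $\E\exp(s'_Q/(3^da))\le2$.

Let $\Sigma_{j,t}$ be the set of $z$ at which $\Phi$ has a subgradient with $j$th coordinate $t$. Equivalently, $z$ minimizes $w\mapsto\Phi(w)-tw_j$ on the line $z+\R e_j$. Let $\mathcal A_{j,t}$ be the family of grid cubes in the column $\{z:0\le z_k\le L\text{ for }k\ne j\}$ that meet $\Sigma_{j,t}$. Since $\Sigma_{j,t+L}=\Sigma_{j,t}+Le_j$,
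\begin{equation}\label{eq:coarea}
\sum_{Q\in\mathcal Q_\ell}s'_QH(Q)=\sum_{j=1}^d\int_0^L\sum_{Q\in\mathcal A_{j,t}}s'_Q\,dt .
\end{equation}

Periodicity and convexity give $|\partial_j\varphi|\le L$, so $\Sigma_{j,t}\subset\{|z_j-t|\le L\}$. The part of $\Sigma_{j,t}$ in the column is compact, and it meets every line of the column in a nonempty interval. It is therefore connected. Put $n=L/\ell$. For $t\in[0,L]$, the family $\mathcal A_{j,t}$ thus has the following properties. Its union is connected, it has at least $n^{d-1}$ members, it lies in a fixed box of $Cn^d$ cubes, and it contains at most four periodic copies of any cube.

Let $Y$ be the largest average of $s'$ over all families with these properties. The number of such families with $k\ge n^{d-1}$ members is at most $Cn^dC^k\le C_1^k$. Each family splits into a bounded number of subfamilies with independent weights. By H\"older's inequality, $\E\exp(\sum_{Q\in\mathcal A}s'_Q/(C_2a))\le2^k$ for each such family $\mathcal A$. Hence
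\[
\PP(Y>\lambda)\le\sum_{k\ge1}\big(2C_1e^{-\lambda/(C_2a)}\big)^k ,
\]
which gives $\E Y\le Ca$. Applying \eqref{eq:coarea} once with the weights $s'_Q$ and once with constant weights, we get $\sum_Qs'_QH(Q)\le Y\sum_QH(Q)$. Now use \eqref{eq:sumH}.
\end{proof}

Put $f_r=S_r\Phi-\Phi=S_r\varphi-\varphi+dr^2/8$. By convexity,
\begin{equation}\label{eq:fr}
0\le f_r\le CrH(3Q)\qquad\text{on every cube $Q$ of side at least $r$.}
\end{equation}
Since $\int_\T\xi_r=N-L^d$, Lemma~\ref{lem:scales} becomes
\begin{equation}\label{eq:GB}
G\le\frac d{24}r_0^2N+CL^2|N-L^d|+\sum_{r_0\le r<L}\Big|\int_\T f_r\xi_r\Big| .
\end{equation}
The middle term has expectation at most $CL^{2+d/2}$, which is $o(L^d)$ for $d\ge5$.

For $r\ge1$ we apply Lemma~\ref{lem:animals} with $\ell=r$ and $s_Q=r^{-d}\int_Q|\xi_r|$. By Jensen's inequality and the exponential moments of the Poisson distribution, $a=Cr^{-d/2}$ is admissible. Together with \eqref{eq:fr} this yields
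\begin{equation}\label{eq:scale}
\E\sup_{\varphi\in\mathcal S_L}\int_\T f_r|\xi_r|\le Cr^{2-d/2}L^d\qquad(1\le r<L).
\end{equation}
For $d\ge5$ these bounds are summable. So \eqref{eq:GB} with $r_0=1$ proves that $\E[G;\Omega_L]\le CL^d$ in case (B).

\subsection{Nondegeneracy}
It remains to prove \eqref{eq:nondeg}. The point is that a convex function without Monge--Amp\`ere mass in a cube is determined by its boundary values. There are too few such functions for any of them to correlate with the Poisson points inside the cube.

We use Bronshtein's theorem \cite{Br} in the following form. The convex $1$-Lipschitz functions on a cube of side $3\ell$ in $\R^n$ that are bounded by $C\ell$ can be covered by $\exp(C(\ell/\delta)^{n/2})$ balls of radius $\delta$ in the supremum norm.

\begin{lemma}\label{lem:flat}
Fix $r\in2^\Z$ and $\eta>0$. For every sufficiently large power of two $\ell$ there is a constant $C'$ such that, for all $L\ge4\ell$,
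\[
\E\sup_{\varphi\in\mathcal S_L}\Big(\Big|\int_\T f_r\xi_r\Big|-C'\sum_{Q\in\mathcal Q_\ell}|\partial\Phi(3Q)|^{1/d}\Big)_+\le\eta L^d .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Let $\zeta$ be $\xi_r1_{\{|\xi_r|\le M\}}$ minus its expectation, and put $\ell_0=\max\{1,r\}$. For any $a>0$, dominated convergence gives $\E\exp(|\xi_r(z)-\zeta(z)|/a)\le2$ once $M$ is large. Apply Lemma~\ref{lem:animals} to the averages of $|\xi_r-\zeta|$ over cubes of side $\ell_0$, and use \eqref{eq:fr}. We find that, for a suitable $M$,
\[
\E\sup_{\varphi\in\mathcal S_L}\int_\T f_r|\xi_r-\zeta|\le\tfrac12\eta L^d.
\]
We fix this $M$. From now on constants may depend on $r$ and $M$, but not on $\ell$ or $L$.

\emph{Step 2: reduction to convex envelopes.} Let $Q\in\mathcal Q_\ell$ with $\ell\ge\ell_0$. On $3Q$, let $\Gamma$ be the supremum of the affine functions that lie below $\Phi$ on the boundary of $3Q$. Then $\Gamma\ge\Phi$.

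Suppose that such an affine function $\alpha$ exceeds $\Phi$ by $h>0$ at a point $z\in3Q$. For $|v|<h/\diam(3Q)$, the function $w\mapsto\Phi(w)-\alpha(w)-v\cdot(w-z)$ attains its minimum over $3Q$ in the interior. Hence $\nabla\alpha+v\in\partial\Phi(3Q)$. This gives Alexandrov's estimate
\begin{equation}\label{eq:alex}
0\le\Gamma-\Phi\le C\ell\,|\partial\Phi(3Q)|^{1/d}\qquad\text{on }3Q .
\end{equation}

Let $\mathcal F$ be the class of functions $(S_r\Gamma-\Gamma)|_Q$, where $\Gamma$ is obtained in this way from an arbitrary convex $1$-Lipschitz function on $3Q$ that vanishes at the midpoint of $Q$. Put
\[
s_Q:=\ell^{1-d}\sup_{f\in\mathcal F}\Big|\int_Qf\zeta\Big| .
\]
After subtraction of an affine function, $\Phi$ is $H(3Q)$-Lipschitz on $3Q$ and vanishes at the midpoint. So \eqref{eq:alex} implies
\[
\Big|\int_Qf_r\zeta\Big|\le\ell^{d-1}s_QH(3Q)+C\ell^{d+1}|\partial\Phi(3Q)|^{1/d}.
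\]
We claim that $s_Q\le C$, and that $\E s_Q\to0$ as $\ell\to\infty$. It follows that, for any $a>0$, we have $\E\exp(s_Q/a)\le2$ for all large $\ell$. Lemma~\ref{lem:animals} then completes the proof.

\emph{Step 3: proof of the claim.} The envelopes that define $\mathcal F$ are convex and bounded by $C\ell$ on $3Q$, hence $C$-Lipschitz on $2Q$. Therefore every $f\in\mathcal F$ satisfies
\[
0\le f\le C,\qquad\int_Qf\le C\ell^{d-1}.
\]
The second bound holds because the integral of a second difference reduces to boundary terms. In particular $s_Q\le C$.

The envelope depends on the boundary values in a $1$-Lipschitz way for the supremum norm. We apply Bronshtein's theorem on each face of $3Q$, with $n=d-1$. It shows that $\mathcal F$ contains a $\delta$-net of cardinality at most $\exp(C(\ell/\delta)^{(d-1)/2})$.

For deterministic $g$, the variable $\int_Qg\zeta$ is sub-Gaussian with variance proxy $C\|g\|_2^2$. To see this, split $Q$ into cubes of side $\ell_0$, group them into $2^d$ classes with independent contributions, and apply Hoeffding's inequality. Consequently, the expected maximum of $k$ such variables in absolute value is at most $C\max\|g\|_2\sqrt{\log2k}$.

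Take nets with $\delta_1=\ell^{-1/2}$ and $\delta_2=\ell^{-1-1/(2d)}$. Write $f=f^{(1)}+(f^{(2)}-f^{(1)})+(f-f^{(2)})$, where $f^{(i)}$ is a point of the $i$th net nearest to $f$. Then
\[
\|f^{(1)}\|_2^2\le C\ell^{d-1},\qquad\|f^{(2)}-f^{(1)}\|_2^2\le C\delta_1\ell^{d-1},\qquad\|f-f^{(2)}\|_1\le\delta_2\ell^d .
\]
The logarithm of the number of choices is at most $C\ell^{3(d-1)/4}$ for the first term, and at most $C\ell^{d-1+1/4}$ for the second. Hence
\[
\E s_Q\le C\big(\ell^{-(d-1)/8}+\ell^{-1/8}+\ell^{-1/(2d)}\big)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:nondeg}]
By Lemma~\ref{lem:energy} there is $c_0>0$ such that $\E[G;\Omega_L]\ge c_0L^d$ for large $L$. Choose $r_0$ small and, using \eqref{eq:scale}, choose $R$ large. We can arrange that, for large $L$, the first two terms of \eqref{eq:GB} and the terms with $r>R$ have total expectation at most $c_0L^d/4$.

Only finitely many scales $r\in[r_0,R]$ remain. We apply Lemma~\ref{lem:flat} to each of them, with a common $\ell$ and with $\eta$ so small that the errors add up to at most $c_0L^d/4$. This gives
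\[
\tfrac12c_0L^d\le C''\sum_{Q\in\mathcal Q_\ell}\E\big[|\partial\Phi(3Q)|^{1/d};\Omega_L\big],
\]
with $C''$ independent of $L$. The proof of Proposition~\ref{prop:est} is complete.
\end{proof}

\section{The finite-volume problems}\label{sec:finite}

\begin{proof}[Proof of Theorem~\ref{thm:equil}]
For $y\in(\R^d)^N$, let $\mathcal M(y)$ be the set of periodic couplings that minimize $\sum_i\int|z-y_i|^2dq_i$. The $y_i$ need not be distinct. This is an ordinary transport problem between $\T$ and $\{1,\dots,N\}$, in which a point sent to $i$ is lifted to a representative nearest to $y_i$. So $\mathcal M(y)$ is nonempty and convex.

By Kantorovich duality \cite[Theorem 5.10]{Vi} there are weights $a_i$ such that, for $q\in\mathcal M(y)$, each $q_i$ is concentrated on the set where $a_i-\frac12|z-y_i|^2$ equals
\[
\varphi(z):=\max_{j\le N,\ k\in L\Z^d}\big(a_j-\tfrac12|z-y_j-k|^2\big).
\]
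The function $\Phi=\frac12|\cdot|^2+\varphi$ is a maximum of affine functions. After adding a constant to the weights, we therefore have $\varphi\in\mathcal S_L$. Moreover, $\Phi$ is affine with slope $y_i$ on $D(q_i)$, and
\begin{equation}\label{eq:support}
D(q_i)\subset y_i+[-L/2,L/2]^d .
\end{equation}

It remains to choose $y$. Put $R=\sqrt d\,L$ and $W=[-R-2L,R+2L]^d$. Consider the triples $(g,q,u)$, where $|g_i|\le R$ and $u_i\in W$ for all $i$, and $q$ is a periodic coupling supported in $W$. They form a convex set, which is compact for the weak topology on measures. To such a triple we assign all $(g',q',u')$ such that
\begin{itemize}
\item $g'_i$ maximizes $e\mapsto e\cdot(x_i-u_i)$ on the ball $\{|e|\le R\}$;
\item $q'\in\mathcal M(x_1+g_1,\dots,x_N+g_N)$;
\item $u'_i$ maximizes $w\mapsto g_i\cdot w$ on $Z_\eps(q_i)$.
\end{itemize}
By \eqref{eq:support} and the inclusion $Z_\eps(q_i)\subset D(q_i)$, this correspondence maps the set into itself. Its values are nonempty and convex. Its graph is closed, because the functionals involved are jointly continuous and the support function of $Z_\eps(q_i)$ depends continuously on $q_i$. By the Kakutani--Fan--Glicksberg theorem \cite{Gl}, it has a fixed point $(g,q,u)$.

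Put $y_i=x_i+g_i$. If $u_i\ne x_i$, then $g_i$ is the vector of length $R$ in the direction of $x_i-u_i$. This gives $|y_i-u_i|>R$, which contradicts $u_i\in D(q_i)$ and \eqref{eq:support}. Hence $u_i=x_i$ for all $i$. In view of the support function of the core, this is assertion (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subdivide}]
(i) We use the following theorem of Sober\'on \cite[Theorem 1]{So} and Karasev \cite{Ka}. Let $d$ absolutely continuous measures of total mass $k$ be given, each with positive density on a convex body in $\R^d$ and vanishing outside it. Then $\R^d$ can be divided into $k$ closed convex sets with disjoint interiors, each having mass one for all $d$ measures.

For small $\delta>0$, let $\nu_i$ be the uniform probability measure on the ball of radius $\delta$ about $x_i$. Apply the theorem to $d-1$ copies of $\leb|_K$ and to $(1-\delta)\sum_i\nu_i+\delta\leb|_K$. This divides $K$ into convex sets $P^\delta_j$ of volume one.

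Along a subsequence $\delta\to0$, these sets converge in the Hausdorff metric to a division of $K$ into convex sets $P_j$ of volume one. They are polytopes, since any two of them are separated by a hyperplane. We may also assume that the matrices $(\nu_i(P_j^\delta))_{i,j}$ converge. The limit is doubly stochastic, and its entry $(i,j)$ vanishes unless $x_i\in P_j$. By Birkhoff's theorem, its support contains a permutation. Relabeling the $P_j$ gives the claim.

(ii) Let $h_1,\dots,h_k$ be the densities of the given measures, so that $\sum_ih_i=1$ on $K$. By the Dvoretzky--Wald--Wolfowitz extension of Lyapunov's convexity theorem \cite{DWW}, there is a Borel partition $(E_i)$ of $K$ with $\int_{E_i}f=\int_Kfh_i$ for each of the functions $f=1,z_1,\dots,z_d$. These sets have the required volumes and barycenters.
\end{proof}

\end{document}
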